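\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Harmonic Oscillator with only Caputo Derivatives\\ Has a Real Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazo and Torres proposed an Euler--Lagrange equation in which both the left and the right derivative are of Caputo type, so that ordinary boundary values can be prescribed. For the harmonic oscillator with fixed ends, this equation is not self-adjoint, its Green function changes sign, and none of its eigenfunctions makes the action stationary. We prove that its eigenvalues are nevertheless real, positive and simple, for every order $0<\alpha<1$. The eigenvalues remain real under all classical self-adjoint boundary conditions, and when the power kernel is replaced by any locally integrable completely monotone kernel. For the power kernel we also find the asymptotics of the Dirichlet eigenvalues, and we show that the normalized eigenfunctions form a Riesz basis of $L_2$ if and only if $\alpha>1/2$.
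\end{abstract}

\section{Introduction}

Fractional derivatives entered Lagrangian mechanics with Riewe's treatment of friction \cite{Riewe}. The resulting equations of motion contain a left and a right derivative. Integration by parts makes one of them a Riemann--Liouville derivative, even if the Lagrangian $L(x,y,v)$ depends only on the Caputo derivative $v={_0^CD}_x^\alpha y$. Lazo and Torres \cite{LT} used a DuBois--Reymond lemma to obtain the integral equation ${_xJ}_1^\alpha L_y+L_v=K(1-x)^{\alpha-1}$; see \cite{Ferreira} for a correction concerning the class of variations. For regular extremizers they deduced $K=0$ and
\begin{equation}\label{EL}
L_y+{_x^CD}_1^\alpha L_v=0 .
\end{equation}
They recommended \eqref{EL} for applications because it accepts ordinary boundary conditions.

A first test of an equation of motion is whether a harmonic oscillator has real frequencies and a basis of normal modes. For $L=\frac12(v^2-\lambda y^2)$ and fixed ends, \eqref{EL} becomes
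\begin{equation}\label{DP}
{_x^CD}_1^\alpha\,{_0^CD}_x^\alpha y=\lambda y,\qquad y(0)=y(1)=0 .
\end{equation}
Are all the eigenvalues of \eqref{DP} real, and can one expand in its eigenfunctions? Neither symmetry nor positivity is available, since the Green function is not symmetric and changes sign (Remark~\ref{r:green}). Moreover, another composition of a Caputo and a Riemann--Liouville derivative is known to have only finitely many real eigenvalues and infinitely many non-real ones \cite{DM}.

The closest earlier results rest on self-adjointness. Klimek and Agrawal \cite{KA} obtained real eigenvalues by pairing a Caputo derivative with the opposite Riemann--Liouville derivative. Chigansky and Kleptsyna \cite{CK} found sharp spectral asymptotics for a self-adjoint problem of this kind when $1/2<\alpha<1$, and Burman \cite{Burman} estimated the singular values of the fractional integral. Problem \eqref{DP} itself appears in \cite[Theorem~2]{KOM}, which asserts, for $1/2<\alpha<1$, that constrained minimization of the action yields a sequence of orthogonal eigenfunctions with continuous Caputo derivatives. We shall see that no such eigenfunction is a stationary point of the action (Remark~\ref{r:action}). The variational construction therefore does not give the spectrum of \eqref{DP}.

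In the present work we answer both questions. Our starting point is that \eqref{EL} conserves the classical energy between the two ends of the interval. Together with a Hardy space argument, this shows that the fractional integral, composed with the reflection of the interval, has simple eigenvalues of alternating sign. An exact product formula for the boundary values of the oscillator follows, and with it the reality of the spectrum. These results hold for all locally integrable completely monotone kernels.

Section~\ref{s2} introduces the operators and the energy law. The fundamental lemma and the product formula are proved in Section~\ref{s3}. In Section~\ref{s4} we show that the spectrum is real (Theorems~\ref{t:real} and \ref{t:dir}). Section~\ref{s5} contains the asymptotics and the basis property (Theorems~\ref{t:asy} and \ref{t:riesz}), and Section~\ref{s6} concludes.

\section{The Fractional Operators}\label{s2}

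We work on $[0,1]$ and write $C$, $AC$ and $L_p$ for the usual spaces of complex functions on this interval. A kernel $k$ is called \emph{admissible} if it is integrable on $(0,1)$ and
\[
k(x)=\int_{[0,\infty)}e^{-xt}\,d\sigma(t),\qquad x>0,
\]
for a nonzero positive measure $\sigma$. The main example is the \emph{power kernel} $x^{\alpha-1}/\Gamma(\alpha)$, $0<\alpha\le1$. Multi-term and distributed-order derivatives also correspond to admissible kernels \cite{Kochubei}.

\begin{definition}[Fractional integrals and Caputo derivatives]\label{d1}
For an admissible kernel $k$, let
\[
Jf(x)=\int_0^xk(x-t)f(t)\,dt,\qquad J^*f(x)=\int_x^1k(t-x)f(t)\,dt .
\]
For $y,v,f\in C$, we write $D_0y=v$ if $y=y(0)+Jv$, and $D_1v=f$ if $v=v(1)+J^*f$.
\end{definition}

For the power kernel and absolutely continuous functions, $D_0$ and $D_1$ are the usual derivatives ${_0^CD}_x^\alpha$ and ${_x^CD}_1^\alpha$. All solutions of the oscillator equation will turn out to satisfy $y,D_0y\in AC$, so the two readings of \eqref{DP} agree.

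Let $Rf(x)=f(1-x)$ and $H=JR$. Since $J^*=RJR$, we have $H^2=JJ^*$.

\begin{lemma}\label{l:reg}
The operator $H$ is compact on $C$ and on $L_2$, with norm at most $\|k\|_{L_1}$. On $L_2$ it is self-adjoint and injective. If $f\in AC$, then $Hf\in AC$ and
\begin{equation}\label{der}
(Hf)'=f(1)k-Hf' .
\end{equation}
If $u\in L_1$, $z\in\mathbb C$ and $u-zHu\in AC$, then $u\in AC$.
\end{lemma}

\begin{proof}
The norm bound, which also holds on $L_1$, is Young's inequality. We have $H^*=RJ^*=H$, and injectivity follows from Titchmarsh's convolution theorem because $k>0$. Formula \eqref{der} follows from $(Jg)'=g(0)k+Jg'$. It shows that the norm of $H$ on $AC$ is bounded by a constant times $\|k\|_{L_1}$.

These bounds hold for any integrable kernel. Write $k=k_1+k_2$ with $k_2\in C_c^\infty(0,1)$ and $\|k_1\|_{L_1}$ small, and accordingly $H=H_1+H_2$. The operator $H_2$ is bounded from $L_1$ to $C^1$, which gives compactness. Finally, $I-zH_1$ is invertible on both $L_1$ and $AC$, and $(I-zH_1)u=(u-zHu)+zH_2u\in AC$.
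\end{proof}

\begin{lemma}[Integration by parts]\label{l:ibp}
If $v,f\in AC$, then $\int_0^1 f\,(Jv)'\,dx+\int_0^1v\,(J^*f)'\,dx=0$.
\end{lemma}

\begin{proof}
By Fubini's theorem, the first integral equals $v(0)J^*f(0)+\int_0^1v'J^*f\,dx$. Integrate by parts and use $J^*f(1)=0$.
\end{proof}

\begin{theorem}[Energy law]\label{t:energy}
Let $L\in C^2([0,1]\times\mathbb R^2)$, and let $y$ be a real solution of $L_y+D_1L_v=0$ with $v=D_0y\in AC$. Then
\[
\big[vL_v-L\big]_0^1=-\int_0^1L_x\,dx .
\]
\end{theorem}

\begin{proof}
Along the solution put $f=-L_y$ and $p=L_v=p(1)+J^*f$. Then $(vp-L)'=v(J^*f)'+f(Jv)'-L_x$, and Lemma~\ref{l:ibp} applies.
\end{proof}

We use the energy law in the following bilinear form. For $u,w\in C$ and $z\in\mathbb C$,
\begin{equation}\label{bil}
u=u(0)+zHu,\quad w=w(0)-zHw\quad\Longrightarrow\quad u(1)w(1)=u(0)w(0).
\end{equation}
Indeed, $u,w\in AC$ by Lemma~\ref{l:reg}. Lemma~\ref{l:ibp} with $v=Ru$ and $f=w$ gives $\int_0^1w(Hu)'=\int_0^1u(Hw)'$, and hence $\int_0^1(uw)'=0$.

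\section{The Fundamental Lemma and the Product Formula}\label{s3}

For $k=1$, the next lemma is the uniqueness theorem for an ordinary differential equation. For a nonlocal equation a different argument is needed.

Let $\mathcal H^2$ and $\mathcal H^\infty$ be the Hardy spaces of the half-plane $\Re s>0$. We use three standard facts \cite{Koosis}. The space $\mathcal H^2$ consists of the Laplace transforms of functions in $L_2(0,\infty)$. It is orthogonal to its complex conjugate in $L_2(i\mathbb R)$. Any measurable function on $i\mathbb R$ lying between two positive constants is the modulus of a function $\chi$ with $\chi,1/\chi\in\mathcal H^\infty$.

\begin{lemma}[Fundamental lemma]\label{l:fund}
For an admissible kernel, no eigenfunction of $H$ vanishes at $x=1$.
\end{lemma}

\begin{proof}
Suppose that $u=zHu$, $u\ne0$ and $u(1)=0$. Then $z$ is real and nonzero, and we may take $u$ real. By Lemma~\ref{l:reg}, $u\in AC$, $u(0)=0$ and $u'=-zHu'$, so that $u'\in AC$ as well. Put $\epsilon=\operatorname{sgn}z$ and $v=\epsilon Ru$; thus $u=|z|Jv$. Extend $u$ and $v$ by zero to $(0,\infty)$, and let $U$ and $V$ be their Laplace transforms. Because $u$ and $v$ vanish at both ends, $(1+s)U$ and $(1+s)V$ belong to $\mathcal H^2$. On the imaginary axis,
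\begin{equation}\label{UV}
V=\epsilon e^{-s}\overline U,\qquad U=\epsilon e^{-s}\overline V .
\end{equation}

\emph{The symbol.} The Laplace transform $\hat k(s)=\int(s+t)^{-1}d\sigma(t)$ has positive real part for $\Re s>0$. For $\xi>0$,
\[
|\hat k(i\xi)|^2=\iint\frac{tr+\xi^2}{(t^2+\xi^2)(r^2+\xi^2)}\,d\sigma(t)\,d\sigma(r).
\]
The integrand is the convex combination of $(t^2+\xi^2)^{-1}$ and $(r^2+\xi^2)^{-1}$ with weights $t/(t+r)$ and $r/(t+r)$; it is $\xi^{-2}$ if $t=r=0$. Hence $|\hat k(i\xi)|$ has a strictly negative derivative, and it decreases from $\int_0^\infty k\le\infty$ to $0$.

Put $\Phi=1/(|z|\hat k)$. Since $1\le|z|\int_0^1k<|z|\int_0^\infty k$, the even function $|\Phi(i\xi)|^2-1$ has exactly two zeros $\pm\omega$, both simple, and has a negative limit at $0$. Also $\Re\Phi\ge0$ and $|\Phi(i\xi)|\to\infty$ as $|\xi|\to\infty$. Therefore there is $\chi$, with $\chi,1/\chi\in\mathcal H^\infty$, such that
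\[
|\chi(i\xi)|^2=\frac{|\Phi(i\xi)|^2-1}{|1+\Phi(i\xi)|^2}\cdot\frac{1+\xi^2}{\xi^2-\omega^2}.
\]

\emph{The memory after $x=1$.} Define
\[
Q=\frac{V-\Phi U}{1+\Phi}=\frac{\Phi}{1+\Phi}\big(|z|\hat kV-U\big).
\]
Both $1/(1+\Phi)$ and $\Phi/(1+\Phi)$ are bounded by $1$, so $(1+s)Q\in\mathcal H^2$. The function $|z|k*v-u$ is bounded and vanishes on $[0,1]$, so $|Q(s)|\le Ce^{-\Re s}$ for $\Re s\ge1$. By the Paley--Wiener theorem, the inverse Laplace transform of $(1+s)Q$ vanishes on $(0,1)$. Consequently
\[
P:=(1+s)e^sQ/\chi\in\mathcal H^2 .
\]

\emph{Orthogonality.} By \eqref{UV}, on the imaginary axis we have
\[
Q+\epsilon\,\overline{e^sQ}
=\frac{V-\Phi U}{1+\Phi}+\frac{U-\overline\Phi V}{1+\overline\Phi}
=(U+V)\frac{1-|\Phi|^2}{|1+\Phi|^2}
=(U+V)|\chi|^2\frac{\omega^2+s^2}{|1+s|^2}.
\]
Multiplication by the conjugate of $(1+s)/\chi$ gives
\[
Q\,\overline{(1+s)/\chi}=A-\epsilon\overline P,\qquad
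A:=\chi\,\frac{\omega^2+s^2}{1+s}\,(U+V)\in\mathcal H^2 .
\]
The left-hand side has modulus $|P|$, and the two terms on the right are orthogonal. Thus $\|P\|^2=\|A\|^2+\|P\|^2$. It follows that $v=-u$, that is, $u+|z|Ju=0$. This Volterra equation has only the zero solution, a contradiction.
\end{proof}

\begin{theorem}[Alternation]\label{t:alt}
For an admissible kernel, the singular values $1/\mu_n$ of $J$ are simple, so that $0<\mu_1<\mu_2<\cdots$. The eigenvalues of $H$ are $h_n=(-1)^{n-1}/\mu_n$.
\end{theorem}

\begin{proof}
A multiple eigenvalue of $H$ would have an eigenfunction vanishing at $1$. If $h$ and $-h$ were both eigenvalues, their eigenfunctions would satisfy $u(1)w(1)=0$ by \eqref{bil}. Lemma~\ref{l:fund} excludes both cases. Hence $H^2=JJ^*$ has simple spectrum, and exactly one of $\pm1/\mu_n$ is an eigenvalue of $H$.

To find the sign, consider the admissible kernels $(1-r)k+r$, $0\le r\le1$. The corresponding operators $H_r$ are norm continuous in $r$, and so $\mu_n(r)$ is continuous. The two sets $\{r:\pm1/\mu_n(r)\in\operatorname{spec}H_r\}$ are closed and disjoint and cover $[0,1]$. One of them is therefore empty. For $r=1$ the eigenfunctions are $\sin((n-\frac12)\pi x)$, with eigenvalues $(-1)^{n-1}/((n-\frac12)\pi)$.
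\end{proof}

Let $\phi_n$ be the real orthonormal eigenfunctions of $H$, with $\phi_n(1)>0$. Define
\[
e_z=(I-zH)^{-1}1\in C,\qquad M(z)=e_z(1).
\]
We call a meromorphic function a \emph{Herglotz function} if it is real on the real axis and maps the upper half-plane into itself. Such a function has positive derivative between its real poles, and it is $O((1+|z|^2)/|\Im z|)$.

\begin{theorem}[Product formula]\label{t:prod}
For an admissible kernel, $M$ is a Herglotz function, and
\begin{equation}\label{prod}
M(z)=\prod_{n=1}^\infty\frac{1+h_nz}{1-h_nz}
=\frac{\mu_1+z}{\mu_1-z}\cdot\frac{\mu_2-z}{\mu_2+z}\cdot\frac{\mu_3+z}{\mu_3-z}\cdots .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{l:reg}, $M$ is meromorphic, with at most simple poles at the points $1/h_n$ and no other poles. Applying \eqref{bil} to $e_z$ and $e_{-z}$ gives $M(z)M(-z)=1$. Applying it to $\phi_n$ and $e_{-1/h_n}$ gives $\phi_n(1)M(-1/h_n)=0$. So the zeros of $M$ are exactly the points $-1/h_n$, its poles are exactly the points $1/h_n$, and all are simple.

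Let $\Pi$ denote the product and $E=\bigcup_j(\mu_{2j-1},\mu_{2j})$. Grouping the factors in pairs shows that $\Pi$ converges locally uniformly away from its poles, and that
\begin{equation}\label{exp}
\Pi(z)=\exp\int_E\Big(\frac1{t-z}-\frac1{t+z}\Big)dt,\qquad z\notin\mathbb R .
\end{equation}
For $\Im z>0$ the integrand has positive imaginary part, whose integral over $(0,\infty)$ is $\pi$. Thus $0<\arg\Pi<\pi$, and both $\Pi$ and $-1/\Pi$ are Herglotz functions. The quotient $M/\Pi$ is entire and has no zeros.

Suppose first that $k$ is bounded. We have $M(z)=1+z\int_0^1ke_z\,dx$, and $\|e_z\|_{L_2}\le|z|/|\Im z|$ by self-adjointness. Hence $|M/\Pi|\le C(1+|z|)^4/|\Im z|^2$, and the mean of $\log^+|M/\Pi|$ over $|z|=r$ is $O(\log r)$. So $M/\Pi$ is a polynomial without zeros, equal to its value $1$ at the origin.

For general $k$, apply this to $k(\cdot+\delta)$ and let $\delta\downarrow0$. The operators converge in norm on $C$ and on $L_2$. Thus each $\mu_n$ converges, and so does $M(z)$ for non-real $z$. Dominated convergence in \eqref{exp} completes the proof.
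\end{proof}

The principal part of $M$ at $1/h_n$ is $w_n\phi_n(1)/(h_n^{-1}-z)$, where
\begin{equation}\label{wn}
w_n:=\frac1{h_n}\int_0^1\phi_n\,dx .
\end{equation}
Theorem~\ref{t:prod} therefore gives $w_n>0$.

\begin{remark}
Some of these devices have precedents. Formula \eqref{der} is a Lyapunov equation of the kind used for Hankel operators in {\rm\cite{MPT}}. Ratios $\det(I+zH)/\det(I-zH)$ for truncated Hankel operators occur in the theory of canonical systems {\rm\cite{Suzuki}}. For Toeplitz matrices, monotonicity of the symbol is known to imply interlacing of the even and odd spectra {\rm\cite{Trench}}.
\end{remark}

\section{The Oscillator with only Caputo Derivatives}\label{s4}

Let $k$ be admissible, and let $y$ solve $D_1D_0y=\lambda y$ with $\lambda=z^2\ne0$. Put $v=D_0y$, and denote the boundary values by $y_0,y_1,v_0,v_1$. Definition~\ref{d1} gives $y=y_0+HRv$ and $Rv=v_1+\lambda Hy$. The functions $u_\pm=zy\pm Rv$ therefore satisfy
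\[
u_\pm=(zy_0\pm v_1)\pm zHu_\pm .
\]
In particular, $y,v\in AC$; this is also clear for $\lambda=0$. If $\lambda\notin\{\mu_n^2\}$, then $u_\pm=(zy_0\pm v_1)e_{\pm z}$, and evaluation at $x=1$ gives
\begin{equation}\label{transfer}
zy_1\pm v_0=M(z)^{\pm1}(zy_0\pm v_1).
\end{equation}

\begin{theorem}[Reality of the spectrum]\label{t:real}
Let $k$ be admissible, and let $y\ne0$ solve $D_1D_0y=\lambda y$. If $v_1\overline{y_1}-v_0\overline{y_0}$ is real, then $\lambda$ is real. Hence all eigenvalues are real under every boundary condition that is self-adjoint for $-y''$, with $D_0y$ in place of $y'$. This includes the Dirichlet, Neumann, real Robin and periodic conditions.
\end{theorem}

\begin{proof}
The function $m=(M-1)/(M+1)$ is an odd Herglotz function with $m(0)=0$. It has poles, because $M$ takes the value $-1$ in $(\mu_1,\mu_2)$. Its Herglotz representation gives
\[
\tau(\lambda):=\frac{m(z)}z=c+\sum_j\frac{c_j}{t_j^2-\lambda},\qquad c\ge0,\quad c_j>0,
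\]
where the $t_j$ are the positive poles of $m$. Suppose that $\lambda$ is not real. Then $\Im\tau$ and $\Im(\lambda\tau)$ are nonzero and have the sign of $\Im\lambda$.

Insert $M=(1+m)/(1-m)$ in \eqref{transfer}, clear denominators, and add and subtract the two equations. The result is
\[
y_1-y_0=\tau(v_0+v_1),\qquad v_1-v_0=-\lambda\tau(y_0+y_1).
\]
It follows that
\[
2(v_1\overline{y_1}-v_0\overline{y_0})=\overline\tau\,|v_0+v_1|^2-\lambda\tau\,|y_0+y_1|^2 .
\]
This is real only if $v_0+v_1=y_0+y_1=0$. Then all four boundary values vanish, so $u_\pm=0$ and $y=0$.
\end{proof}

\begin{theorem}[The Dirichlet spectrum]\label{t:dir}
Let $k$ be admissible. The eigenvalues of $D_1D_0y=\lambda y$, $y(0)=y(1)=0$, form a sequence $(\nu_n)$ with
\[
\mu_1^2<\nu_1<\mu_2^2<\nu_2<\cdots .
\]
The number $\sqrt{\nu_n}$ is the unique root of $M(z)=(-1)^n$ in $(\mu_n,\mu_{n+1})$. Each eigenvalue is algebraically simple, and its eigenfunction satisfies $D_0y(1)\ne0$.
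\end{theorem}

\begin{proof}
The solutions with $y(0)=0$ are the solutions of $y=v_1H1+\lambda H^2y$, $v_1\in\mathbb C$. If $\lambda=\mu_n^2$, the scalar product with $\phi_n$ gives $v_1w_n=0$. Then $v_1=0$ and $y$ is a multiple of $\phi_n$, so $\lambda$ is not a Dirichlet eigenvalue.

For any other $\lambda=z^2$ we have $y=v_1y_\lambda$, where
\begin{equation}\label{ylam}
y_\lambda=(I-\lambda H^2)^{-1}H1=\frac{e_z-e_{-z}}{2z}=\sum_n\frac{w_n}{\mu_n^2-\lambda}\,\phi_n ,
\end{equation}
the series converging in $L_2$. The eigenvalues are thus the zeros of
\[
F(\lambda):=y_\lambda(1)=\frac{M(z)-M(z)^{-1}}{2z}.
\]
Here $F(0)=\int_0^1k>0$. The equation $M^2=1$ has only real roots, since $M$ is a Herglotz function. On $(0,\mu_1)$ the function $M$ increases from $1$ to $\infty$. On $(\mu_n,\mu_{n+1})$ it increases from $-\infty$ to $0$ for odd $n$, and from $0$ to $\infty$ for even $n$. This locates all the eigenvalues.

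An associated function at $\lambda=\nu_n$ would solve $D_1D_0\tilde y=\lambda\tilde y+y_\lambda$ with zero boundary values. The condition at $0$ forces $\tilde y=cy_\lambda+\partial_\lambda y_\lambda$. But then $\tilde y(1)=F'(\lambda)=M'(z)/(2\lambda)>0$.
\end{proof}

The next two remarks concern the power kernel with $0<\alpha<1$. They show why these theorems do not follow from the usual arguments.

\begin{remark}\label{r:action}
Let $y$ be a real eigenfunction of \eqref{DP}. Since $v=v_1+\lambda J^*y$, the first variation of $\frac12\int_0^1(v^2-\lambda y^2)dx$ in a direction $\eta\in C_c^\infty(0,1)$ is
\[
v_1\int_0^1D_0\eta\,dx=\frac{v_1}{\Gamma(1-\alpha)}\int_0^1(1-x)^{-\alpha}\eta\,dx .
\]
As $v_1\ne0$, the function $y$ is not stationary. Changing the multiplier $\lambda$ does not help, because $y$ is bounded and $(1-x)^{-\alpha}$ is not.
\end{remark}

\begin{remark}\label{r:green}
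Let $g(x,t)=\int_0^{\min(x,t)}k(x-r)k(t-r)\,dr$ be the kernel of $H^2$. The Green function of \eqref{DP} is $G(x,t)=g(x,t)-x^\alpha g(1,t)$. The function
\[
t^{-\alpha}g(1,t)=\Gamma(\alpha)^{-2}\int_0^1(1-tr)^{\alpha-1}(1-r)^{\alpha-1}dr
\]
is strictly increasing. Hence $G$ is not symmetric, and for fixed $x\in(0,1)$ it is negative when $t$ is close to $1$. On the other hand, $G(x,t)>0$ for $0<t<x<1$, because $g(x,t)\ge g(1,t)$ there.
\end{remark}

\section{Asymptotics and Eigenfunction Expansions}\label{s5}

In this section $k(x)=x^{\alpha-1}/\Gamma(\alpha)$. We begin with an identity of Pohozaev type. A similar identity for the fractional Laplacian is used in \cite{FGMP} to prove simplicity of eigenvalues.

\begin{lemma}\label{l:poh}
For every $n$, $\phi_n(1)=\sqrt{2\alpha}$.
\end{lemma}

\begin{proof}
Homogeneity of $k$ gives $x(Jg)'=\alpha Jg+J(xg')$ for $g\in AC$. Hence $x(Hf)'=\alpha Hf+H((x-1)f')$. Take $f=\phi_n$, multiply by $\phi_n$ and integrate. After division by $h_n$ we get $\int_0^1\phi_n\phi_n'\,dx=\alpha$.
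\end{proof}

The proof of the next lemma adapts the Riemann--Hilbert method of \cite{Ukai,CK} to solutions that need not vanish at either end.

\begin{lemma}\label{l:RH}
Let $\epsilon=\pm1$, and let $u$ be a real continuous function on $[0,T]$ such that
\[
u(x)=u(0)+\epsilon\int_0^xk(x-t)u(T-t)\,dt .
\]
Put $B=|u(0)|+|u(T)|$. For large $T$ there is $\zeta\in\mathbb C$ with
\begin{equation}\label{zeta}
\zeta=i\epsilon e^{iT}\overline\zeta,\qquad \zeta=u(0)+i\epsilon u(T)+O(BT^{-\alpha}),
\end{equation}
uniformly for $\alpha\in[\alpha_0,1]$, where $\alpha_0>0$. For fixed $\alpha<1$, the error term equals
\begin{equation}\label{second}
\epsilon u(0)T^{-\alpha}/\Gamma(1-\alpha)+o(BT^{-\alpha}).
\end{equation}
If $u(0)=0$, then $\int_0^Tu\,dx=\epsilon u(T)(1+O(T^{-\alpha}))$.
\end{lemma}

\begin{proof}
Let $U(s)=\int_0^Te^{-sx}u\,dx$ and $W(s)=u(0)-sU(s)$. On the plane cut along $(-\infty,0]$ define
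\[
\Psi(s)=W(-s)+\epsilon s^\alpha e^{sT}W(s).
\]
Continue $u$ to $x>T$ by the formula $u(0)+\epsilon\int_0^Tk(x-t)u(T-t)dt$. The continuation is bounded and continuous. Taking its Laplace transform gives
\[
\Psi(s)=u(0)+\epsilon s^{1+\alpha}\int_0^\infty e^{-sx}u(T+x)\,dx,\qquad\Re s>0 .
\]
The first expression for $\Re s\le1$, and the second for $\Re s\ge1$, show that $\Psi$ has polynomial growth. Moreover, $\Psi(0)=u(0)$, and $s^{-\alpha}\Psi(s)\to\epsilon u(T)$ as $s\to+\infty$. The definition of $\Psi$ also gives, for $t>0$,
\begin{align}
\Psi(i)&=\epsilon i^\alpha e^{iT}\Psi(-i),\label{ati}\\
\Psi(-t+i0)&=(1-t^{2\alpha}e^{i\pi\alpha})W(t)+\epsilon t^\alpha e^{i\pi\alpha}e^{-tT}\Psi(t).\label{jump}
\end{align}

Let $\theta(t)=-\arg(1-t^{2\alpha}e^{i\pi\alpha})=\arg(1+t^{2\alpha}e^{i\pi(1-\alpha)})$, and put
\[
\psi(s)=\exp\Big(\frac1\pi\int_0^\infty\theta(t)\Big(\frac1t-\frac1{t+s}\Big)dt\Big).
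\]
Extended by zero to $t<0$, the function $\theta$ is bounded and H\"older continuous, uniformly for $\alpha\in[\alpha_0,1]$. By the Plemelj--Privalov theorem, $\log\psi$ is continuous up to each side of the cut and uniformly bounded for $|s|\le1$. Also $\psi(0)=1$ and $\arg\psi(-t+i0)=\theta(t)$. Since $\theta(t)+\theta(1/t)=\pi(1-\alpha)$, the function $\log\psi(s)-\log\psi(1/s)$ has derivative $(1-\alpha)/s$. Thus
\begin{equation}\label{psi}
\psi(s)=s^{1-\alpha}\psi(1/s),\qquad|\psi(s)|\asymp(1+|s|)^{1-\alpha}.
\end{equation}

Set $N=\psi\Psi$. After multiplication by $\psi(-t+i0)$, the first term on the right of \eqref{jump} is real. Hence
\[
\Im N(-t+i0)=\epsilon q(t)e^{-tT}N(t),\qquad q(t):=t^\alpha\,\frac{\Im\big(e^{i\pi\alpha}\psi(-t+i0)\big)}{\psi(t)} .
\]
Here $|q(t)|\le Ct^\alpha$ uniformly, and $t^{-\alpha}q(t)\to\sin\pi\alpha$ as $t\to0$. We claim that
\begin{equation}\label{N}
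N(s)=u(0)+\epsilon u(T)s+\frac\epsilon\pi\int_0^\infty\frac s{t+s}\,\frac{q(t)}t\,e^{-tT}N(t)\,dt .
\end{equation}
In the upper half-plane, the imaginary part of the integral term is the Poisson integral of the boundary values of $\Im N$, which are bounded and continuous. By Schwarz reflection, the difference between $N$ and this term is entire. Its imaginary part has polynomial growth, so it is a polynomial. The limits $s\downarrow0$ and $s\to+\infty$ identify it as $u(0)+\epsilon u(T)s$.

Let $B'=\sup_{t>0}|N(t)|/(1+t)<\infty$. For $\Re s\ge0$, the integral term in \eqref{N} is bounded by
\[
CB'\int_0^\infty t^{\alpha-1}(1+t)e^{-tT}dt=O(B'T^{-\alpha}).
\]
Hence $B'\le2B$ for large $T$. Now \eqref{ati}, \eqref{psi} and \eqref{N} give \eqref{zeta} with $\zeta=N(i)$. Inserting $N(t)=u(0)+O(B(t+T^{-\alpha}))$ and $i/(t+i)=1+O(t)$ in the integral gives \eqref{second}, because $\Gamma(\alpha)\sin(\pi\alpha)/\pi=1/\Gamma(1-\alpha)$.

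If $u(0)=0$, then $N(t)/t\to U(0)$ as $t\downarrow0$, so $N(t)/t$ is bounded on $(0,\infty)$. Dividing \eqref{N} by $s>0$ gives
\[
|N(s)/s-\epsilon u(T)|\le CT^{-\alpha}\sup_{t>0}|N(t)/t| .
\]
The supremum is therefore at most $2|u(T)|$ for large $T$. Letting $s\downarrow0$ proves the last assertion.
\end{proof}

\begin{theorem}[Asymptotics of the eigenvalues]\label{t:asy}
For every $0<\alpha<1$, the eigenvalues of \eqref{DP} satisfy
\[
\nu_n^{1/(2\alpha)}=n\pi-\frac{(-1)^n}{\Gamma(1-\alpha)(n\pi)^\alpha}+o(n^{-\alpha}).
\]
Moreover, $\mu_n^{1/\alpha}=(n-\frac12)\pi+O(n^{-\alpha})$ and $w_n\sim\sqrt{2\alpha}\,(n\pi)^{\alpha-1}$.
\end{theorem}

The estimate for $\mu_n$ is auxiliary; see \cite{Burman,CK} for earlier results of that type.

\begin{proof}
Write $M=\tan(\Theta/2+\pi/4)$ on $[0,\infty)$, with $\Theta$ continuous and increasing and $\Theta(0)=0$. Then $\Theta(\mu_n)=(n-\frac12)\pi$ and $\Theta(\sqrt{\nu_n})=n\pi$. Away from the poles of $M$, apply Lemma~\ref{l:RH} to $u(x)=e_z(x/T)$, with $z=T^\alpha$ and $\epsilon=1$. We obtain
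\[
\Theta(T^\alpha)=T+2\pi l(\alpha)+O(T^{-\alpha}),\qquad T\ge T_0,
\]
where $l(\alpha)$ is an integer. We choose $T_0$ so that the error is smaller than $1$ for all $\alpha\in[\alpha_0,1]$. By continuity of $\Theta$, the formula also holds at the poles, and $l(\alpha)$ does not depend on $T$.

The numbers $\rho_n(\alpha)=\mu_n^{1/\alpha}$ are continuous in $\alpha$ and increase to infinity with $n$. By compactness, one of them exceeds $T_0$ on all of $[\alpha_0,1]$. For this $n$ we have $|(n-\frac12)\pi-\rho_n(\alpha)-2\pi l(\alpha)|<1$. So $l$ is constant, and equal to $l(1)=0$. This proves the estimate for $\mu_n$, and also $\nu_n^{1/(2\alpha)}=n\pi+O(n^{-\alpha})$.

At $T=\nu_n^{1/(2\alpha)}$ we have $u(0)=1$ and $u(T)=(-1)^n$. With $\delta=T^{-\alpha}/\Gamma(1-\alpha)$, formula \eqref{second} gives $2\arg\zeta=(-1)^n(\pi/2-\delta)+o(\delta)$. By \eqref{zeta}, this equals $T+\pi/2$ modulo $2\pi$, which yields the second term.

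Finally, take $u(x)=\phi_n(x/T)$, $T=\rho_n$ and $\epsilon=(-1)^{n-1}$. The last assertion of Lemma~\ref{l:RH}, together with Lemma~\ref{l:poh} and \eqref{wn}, gives the estimate for $w_n$.
\end{proof}

Recall that a Riesz basis is the image of an orthonormal basis under a bounded invertible operator.

\begin{theorem}[Eigenfunction expansions]\label{t:riesz}
Let $0<\alpha<1$. The normalized eigenfunctions of \eqref{DP} form a Riesz basis of $L_2$ if and only if $\alpha>1/2$.
\end{theorem}

\begin{proof}
By Theorems~\ref{t:dir} and \ref{t:asy} and the positivity of $w_n$, for all $n,j\ge1$,
\begin{equation}\label{sep}
w_n\asymp n^{\alpha-1},\qquad|\mu_n^2-\nu_j|\asymp(1+|n-j|)(n+j)^{2\alpha-1}.
\end{equation}

\emph{The case $\alpha\le1/2$.} Use \eqref{ylam} and split the sum at $n=j/2$ and $n=2j$. This gives
\[
\|y_{\nu_j}\|^2\le C\big(j^{-4\alpha}\log(2j)+j^{-2\alpha}+j^{-1-2\alpha}\big)\le Cj^{-2\alpha}.
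\]
On the other hand, $|\langle y_{\nu_j},\phi_1\rangle|\asymp j^{-2\alpha}$. Hence
\[
\sum_j\frac{|\langle y_{\nu_j},\phi_1\rangle|^2}{\|y_{\nu_j}\|^2}\ge c\sum_jj^{-2\alpha}=\infty,
\]
which is impossible for a Riesz basis.

\emph{The case $\alpha>1/2$.} Now $k\in L_2$, so $f\mapsto Hf(1)$ is continuous on $L_2$. Since $y_\lambda=H(I-\lambda H^2)^{-1}1$, the series \eqref{ylam} can be evaluated at $x=1$. By Lemma~\ref{l:poh},
\[
F(\lambda)=\sqrt{2\alpha}\sum_n\frac{w_n}{\mu_n^2-\lambda}.
\]
Put $g_n=\sqrt{w_n}/\mu_n^2$ and $\kappa=\sum_nw_n/\mu_n^2$. Consider the compact self-adjoint operator
\[
S=\operatorname{diag}(\mu_n^{-2})-\kappa^{-1}\langle\cdot,g\rangle g\qquad\text{on }\ell_2 .
\]
A vector in its kernel is proportional to $(\sqrt{w_n})$, which is not in $\ell_2$. So $S$ is injective.

Suppose that $Sa=a/\nu$ with $a\ne0$. Then $\langle a,g\rangle\ne0$: otherwise $a$ would be a multiple of a coordinate vector, whereas all $g_n$ are nonzero. Normalize so that $\langle a,g\rangle=\kappa$. The eigenvalue equation becomes $a_n=\nu\sqrt{w_n}/(\nu-\mu_n^2)$, and the normalization becomes $F(\nu)=0$. Conversely, each zero of $F$ gives an eigenvector in this way. By the spectral theorem, for suitable $c_j>0$ the real matrix
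\[
X_{nj}=\frac{c_j\sqrt{w_n}}{\mu_n^2-\nu_j}
\]
is unitary.

Let $\gamma=(1-\alpha)/2$. From $|X_{jj}|\le1$ and \eqref{sep} we get $c_j\le Cj^{2\alpha-1+\gamma}$, and so
\[
|X_{nj}|\le\frac C{1+|n-j|}\Big(\frac jn\Big)^\gamma\Big(\frac j{n+j}\Big)^{2\alpha-1}.
\]
Define $X^\pm_{nj}=(n/j)^{\pm\gamma}X_{nj}$. For $j/2\le n\le2j$ we have $|(n/j)^{\pm\gamma}-1|\le C|n-j|/j$. Elsewhere we bound this factor by $\max(n/j,j/n)^\gamma$. In all cases,
\[
|X^\pm_{nj}-X_{nj}|\le\frac C{\sqrt{nj}}\,\min\Big(\frac nj,\frac jn\Big)^{\alpha-1/2}.
\]
Since $\alpha>1/2$, Schur's test with the sequence $n^{-1/2}$ shows that $X^+$ and $X^-$ are bounded on $\ell_2$. Unitarity of $X$ gives, entry by entry, $(X^+)^*X^-=X^-(X^+)^*=I$. Thus $X^-$ is invertible. Finally, by \eqref{ylam},
\[
c_jj^\gamma y_{\nu_j}=\sum_n\big(n^\gamma\sqrt{w_n}\big)X^-_{nj}\,\phi_n,\qquad n^\gamma\sqrt{w_n}\asymp1 .
\]
These multiples of the eigenfunctions form a Riesz basis, and hence so do the normalized eigenfunctions.
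\end{proof}

For $1/2<\alpha<1$, the Green operator $f\mapsto H^2f-x^\alpha(H^2f)(1)$ is bounded on $L_2$. By Theorem~\ref{t:riesz}, it is similar to a positive self-adjoint operator. It is not itself self-adjoint, by Remark~\ref{r:green}, so the basis of eigenfunctions is not orthogonal.

\section{Conclusion}\label{s6}

With fixed ends, the oscillator with only Caputo derivatives does not make its action stationary, but it keeps the classical energy law between the endpoints (Theorem~\ref{t:energy}). For completely monotone kernels, this law and Lemma~\ref{l:fund} force the eigenvalues of the reflected integral to alternate. As a result, the eigenvalues are real under all classical self-adjoint boundary conditions (Theorem~\ref{t:real}), and the Dirichlet eigenvalues are simple and determined by the singular values of the fractional integral (Theorem~\ref{t:dir}). For derivatives of order $\alpha$, the normal modes form a Riesz basis exactly when $\alpha>1/2$ (Theorem~\ref{t:riesz}). Our proofs use constant coefficients, and we make no claim about equations with a variable potential.

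\end{document}
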